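# A sharp transfer theorem from Gaussian to Poisson estimation under Hellinger loss

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Anscombe's transformation suggests treating $n$ independent Poisson counts with means $\lambda_l$ as $N(2\sqrt{\lambda_l},\sigma^2)$ observations with $\sigma^2=1$. We determine when the risk bounds of such a Gaussian model carry over to the counts, for estimation of the vector $\sqrt\lambda$ under squared error. If $\sigma^2>2$, then for every Gaussian estimator there exists an estimator based on the counts whose risk is at most $1+1/x$ times as large at every $\lambda\in[0,\infty)^n$, where $x\in(0,1)$ solves $x\log x-x+1=2/\sigma^2$. There is no smoothness assumption, no bound on the means and no remainder term. This factor is the smallest that is valid for all $n$, and for $\sigma^2\leqslant2$ no finite factor is. The same threshold, with explicit but possibly non-optimal factors, holds for binomial data on the arcsine scale and for general independent observations under Hellinger loss, including density estimation. The estimators are obtained by an existence argument.

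*Some key words:* Anscombe transformation; Comparison of experiments; Hellinger distance; Mutual information; Natural exponential family; Oracle inequality; Wavelet shrinkage.

## 1. INTRODUCTION

Most of the theory of denoising concerns Gaussian noise, whereas many signals are observed through counts. The usual bridge is the variance-stabilising transformation of Anscombe (1948), which Donoho (1993) combined with wavelet shrinkage. Doubts about this bridge at low counts led Antoniadis & Sapatinas (2001) to work with untransformed data. They divided each observation into a pseudo-sample of $p$ independent pieces and let $p\to\infty$. In this way they adapted one Gaussian procedure, the modulation estimator of Beran & Dümbgen (1998), to natural exponential families with quadratic variance functions. Behind their work lies a more general question: can whatever is achievable in the variance-stabilised Gaussian model be achieved with the counts, however small or variable their means?

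Existing answers restrict either the signal or the procedure. Brown et al. (2010) bin and transform the data, and obtain optimal rates for block thresholding over Besov classes. Asymptotic equivalence transfers all procedures (Nussbaum, 1996; Grama & Nussbaum, 1998; Brown et al., 2004). However, on Hölder classes it needs smoothness above $\frac12$ (Brown & Zhang, 1998) and intensities that are not too small (Ray & Schmidt-Hieber, 2018). Among non-asymptotic comparisons, Kunisky (2020) orders the quadratic variance families for low-degree testing, and Lou et al. (2024) construct approximate reductions from certain location models. Spitzer et al. (2026) analyse particular estimators derived from Gaussian surrogates for Poisson data.

The closest work is the theory of Le Cam (1973), Birgé (2006, 2007) and Baraud et al. (2017). For independent observations and Poisson processes, it gives Hellinger risk bounds of the same shape as those of Gaussian model selection. These bounds are expressed through approximating models and their dimensions, and their constants are not intended to be sharp.

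We start instead from the risk function of an arbitrary Gaussian estimator. We show that Poisson data can match it at every signal, up to a factor independent of the dimension, if and only if the Gaussian variance is more than twice Anscombe's value. We also find the best factor exactly. The proof uses the pseudo-sample of Antoniadis & Sapatinas (2001): its pieces are revealed gradually while the Gaussian observation is withdrawn.

In § 2 we define the comparison and reduce it to Bayes risks. In § 3 we state and prove the transfer theorems and their converses. In § 4 we give applications to wavelet shrinkage, model selection and density estimation, and describe the limits of the comparison.

## 2. BACKGROUND MATERIAL

### 2·1. *Pseudo-samples and root maps*

Consider a natural exponential family $\exp\{\eta y-\psi(\eta)\}F(dy)$, with $\eta$ in an open interval. Suppose that it is infinitely divisible, as are all six quadratic variance families of Morris (1982) except the binomial. For every $p$, an observation is then the sum of $p$ independent pseudo-observations from the family with cumulant function $\psi/p$, and the sum is sufficient.

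The Lévy–Khintchine formula gives a measure $K$ with $\psi''(\eta)=\int e^{\eta y}K(dy)$. Fix $\eta_0$ and define the root map $R(\eta)\in L^2(K)$ by
$$R(\eta)(y)=(e^{\eta y/2}-e^{\eta_0y/2})/y,$$
extended continuously to $y=0$. Integrating $\psi''$ twice gives
$$\|R(\eta)-R(\eta')\|^2=\psi(\eta)+\psi(\eta')-2\psi\{(\eta+\eta')/2\}.$$
This equals $(\sqrt\lambda-\sqrt{\lambda'})^2$ for the Poisson family. The densities $f$ and $f'$ of a pseudo-observation under $\eta$ and $\eta'$ satisfy
$$\|\sqrt f-\sqrt{f'}\|^2=2\left[1-\exp\{-\|R(\eta)-R(\eta')\|^2/(2p)\}\right].\tag{1}$$

Likewise, a Poisson process with intensity $\lambda\in L^1(\nu)$ is the superposition of $p$ independent processes with intensity $\lambda/p$, and is sufficient for them. Formula (1) then holds with $R(\lambda)=\sqrt\lambda\in L^2(\nu)$. A vector of Poisson counts, with zero means allowed, is a Poisson process on a finite set. All reference measures are assumed to be $\sigma$-finite with separable $L^2$ spaces.

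### 2·2. *Transfer constants*

Let $Y$ have distribution $P_\theta$ in a dominated family, and suppose that we wish to estimate a target $a_\theta$ in a separable Hilbert space $\mathscr H$. The Gaussian model at level $\sigma$ is
$$X=a_\theta+\tfrac12\sigma\xi,\tag{2}$$
where $\xi$ is white noise, with independent $N(0,1)$ coordinates in an orthonormal basis. For $a_\lambda=\sqrt\lambda$ and $\sigma=1$, the distribution of $2X$ is Anscombe's approximation.

We call $C$ a *transfer constant at level $\sigma$* if, for every estimator $\delta(X)$, there is an estimator $\hat a(Y)$ such that
$$E_\theta\|\hat a(Y)-a_\theta\|^2\leqslant C\,E_\theta\|\delta(X)-a_\theta\|^2\quad\text{for all }\theta.\tag{3}$$
For a prior $\pi$, let $B(\pi)$ and $B_\sigma(\pi)$ be the Bayes risks based on $Y$ and on $X$. The following lemma is a standard separation and compactness argument.

LEMMA 1. *A number $C>0$ is a transfer constant at level $\sigma$ if and only if $B(\pi)\leqslant CB_\sigma(\pi)$ for every finitely supported prior $\pi$.*

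*Proof.* For necessity, take $\delta$ to be the Bayes rule and integrate (3).

For sufficiency, fix $\delta$, let $r(\theta)$ be the right-hand side of (3), and discard those $\theta$ for which it is infinite. Let $F$ be a finite set of parameters and let $0<\varepsilon\leqslant1$. The vectors in $\mathbb R^F$ that are componentwise at least the risk of some estimator form a convex set. If $r+\varepsilon$ were outside this set, a separating hyperplane would give a prior on $F$ with
$$B(\pi)\geqslant\sum_\theta\pi(\theta)r(\theta)+\varepsilon>CB_\sigma(\pi).$$
Hence some estimator $\hat a_{F,\varepsilon}$ has risk at most $r+\varepsilon$ on $F$.

A dominated family has a countable subfamily $(P_{\theta_k})$ with the same common null sets (Halmos & Savage, 1949). There are therefore disjoint sets $A_k$, whose union has probability one under every $P_\theta$, such that on $A_k$ every $P_\theta$ is absolutely continuous with respect to $P_{\theta_k}$. Direct the pairs $(F,\varepsilon)$ by increasing $F$ and decreasing $\varepsilon$. The restrictions of $\hat a_{F,\varepsilon}$ to $A_k$ eventually lie in a fixed ball of $L^2(A_k,P_{\theta_k};\mathscr H)$. By weak compactness and Tychonoff's theorem, a subnet converges weakly for every $k$. Let $\hat a$ equal the $k$th limit on $A_k$.

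The functional $g\mapsto\int_{A_k}\|g-a_\theta\|^2dP_\theta$ is convex, and is lower semicontinuous in norm by Fatou's lemma. It is therefore weakly lower semicontinuous. Summing over finitely many $k$, and then over all $k$, gives (3). □

For a finitely supported prior, both Bayes risks depend on the targets only through their pairwise distances. Moreover, $B(\pi)$ is unchanged on passing to a sufficient statistic.

Both risks are continuous in the distances, and $B(\pi)$ is jointly continuous in the distances and in the $P_\theta$ under total variation. To see this, translate one target to the origin and represent the targets by the columns of the square root of their Gram matrix. These columns vary continuously with the distances. Each Bayes risk is then an infimum of expectations of uniformly bounded losses.

### 2·3. *Two information identities*

Write $D(f\|g)$ for Kullback–Leibler divergence, $I$ for mutual information and $\operatorname{var}(a)=E\|a-Ea\|^2$. Let $\theta$ take finitely many values. Put
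$$X_u=ua_\theta+W_u/\sqrt2\quad(u\geqslant0),$$
where $W$ is a standard Brownian motion in the span of the targets. The value $X_u$ is sufficient for the path up to time $u$, and observing $X_t$ is equivalent to (2) when
$$t=2/\sigma^2.$$
We keep this meaning of $t$ throughout. The identity of Guo et al. (2005), valid for any input with finite variance, reads
$$\frac{d}{du}I(\theta;X_u)=E\operatorname{var}(a_\theta\mid X_u).\tag{4}$$

Next let $Z$ have density $f_\theta$ and be independent, given $\theta$, of the $\sigma$-fields $\mathscr G\subset\mathscr G'$. With $f^{\mathscr G}=E(f_\theta\mid\mathscr G)$ we have $I(\theta;Z\mid\mathscr G)=E\,D(f_\theta\|f^{\mathscr G})$, and subtraction gives
$$I(\theta;Z\mid\mathscr G)-I(\theta;Z\mid\mathscr G')=E\,D(f^{\mathscr G'}\|f^{\mathscr G}).\tag{5}$$

## 3. TRANSFER OF GAUSSIAN ESTIMATORS

### 3·1. *The main results*

The function $\kappa(x)=x\log x-x+1$ decreases from 1 to 0 on $(0,1)$. For $\sigma^2>2$, let $x_\sigma\in(0,1)$ solve $\kappa(x_\sigma)=2/\sigma^2$, and define
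$$C_\sigma=1+\frac1{x_\sigma},\qquad C'_\sigma=\frac{1-x_\sigma-\log x_\sigma}{-x_\sigma\log x_\sigma},\qquad C''_\sigma=\frac{2\sigma^2}{(\sigma-\sqrt2)^2}.$$
All three tend to 2 as $\sigma\to\infty$. At $\sigma^2=8$ we have $C_\sigma<3{\cdot}62$, $C'_\sigma<4{\cdot}30$ and $C''_\sigma=8$.

THEOREM 1. *Let $Y_l\sim\mathrm{Po}(\lambda_l)$ be independent, with $\lambda\in[0,\infty)^n$ and target $a_\lambda=(\sqrt{\lambda_1},\ldots,\sqrt{\lambda_n})$.*

(i) *If $\sigma^2>2$, then $C_\sigma$ is a transfer constant at level $\sigma$ for every $n$, and no smaller number has this property.*

(ii) *If $\sigma^2\leqslant2$, no finite number is a transfer constant at level $\sigma$ for every $n$.*

THEOREM 2. *Let $\sigma^2>2$. The following are transfer constants at level $\sigma$, for any finite number of observations:*

(i) *$C_\sigma$, for a Poisson process with integrable intensity $\lambda$ and target $\sqrt\lambda$, and for independent observations from infinitely divisible natural exponential families with target $\{R_l(\eta_l)\}_l$;*

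(ii) *$C'_\sigma$, for independent observations with arbitrary densities $f_l$ with respect to measures $\nu_l$, and target $(\sqrt{f_l})_l\in\bigoplus_lL^2(\nu_l)$;*

(iii) *$C''_\sigma$, for independent $\mathrm{Bi}(r_l,q_l)$ observations with $q_l\in[0,1]$ and target $(\sqrt{r_l}\arcsin\sqrt{q_l})_l$.*

*In each of the three classes, a constant that is valid for the whole class must be at least $C_\sigma$, and none exists when $\sigma^2\leqslant2$. This remains true in* (ii) *for identically distributed observations, and in* (iii) *when all $r_l$ equal any fixed $r$.*

### 3·2. *An inequality for one observation*

Let $f$ be a random density taking finitely many values, and let $g$ be a fixed density. We seek Hilbert-valued maps $h$ and constants $\rho$ and $b$ for which, whatever $f$ and $g$,
$$D(Ef\|g)\geqslant\rho\,E\|h(f)-h(g)\|^2-b\operatorname{var}\{h(f)\}.\tag{6}$$

LEMMA 2. *For $0<\rho<1$, inequality* (6) *holds with $h(f)=\sqrt f$ and $b=\rho-\log(1-\rho)$.*

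*Proof.* At a point of the sample space put $\beta^2=Ef$, $\gamma=E\sqrt f$ and $z^2=g$, with $\beta,z\geqslant0$, so that $0\leqslant\gamma\leqslant\beta$. It suffices to prove and then integrate
$$\beta^2\log(\beta^2/z^2)-\beta^2+z^2\geqslant\rho(\beta^2-2z\gamma+z^2)-b(\beta^2-\gamma^2).$$
This is clear if $\beta=0$ or $z=0$. Otherwise, the right-hand side is convex in $\gamma$, so only the two endpoints need checking.

At $\gamma=\beta$ the right-hand side is $\rho(\beta-z)^2$. The left-hand side is at least $(\beta-z)^2$, because $\log(\beta/z)\geqslant1-z/\beta$.

At $\gamma=0$ the left-hand side minus the right-hand side is
$$\beta^2\log\frac{\beta^2}{(1-\rho)z^2}-\beta^2+(1-\rho)z^2,$$
which is nonnegative by the same bound. □

LEMMA 3. *For Bernoulli distributions and $0<\rho<1$, inequality* (6) *holds with $h(f)=\arcsin\sqrt{f(1)}$ and $b=2\rho/(1-\rho)$.*

*Proof.* Write $\phi=h(f)$, $c=E\phi$, $s^2=\operatorname{var}(\phi)$ and $\bar\phi=h(Ef)$. We first show that $|\bar\phi-c|\leqslant s$. Define $d\in[0,\pi/2]$ by $\sin^2d=E\sin^2(\phi-c)$. Since $y\mapsto\sin^2\sqrt y$ is concave on $[0,\pi^2/4]$, we have $d\leqslant s$. Expanding $\sin\{c+(\phi-c)\}$ and using Minkowski's inequality gives
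$$\sin\bar\phi=(E\sin^2\phi)^{1/2}\leqslant\sin c\cos d+\cos c\sin d=\sin(c+d).$$
Hence $\bar\phi\leqslant c+s$, the case $c+d>\pi/2$ being trivial. Replacing $\phi$ by $\pi/2-\phi$ gives $\bar\phi\geqslant c-s$.

It follows that $E(\phi-\bar\phi)^2\leqslant2s^2$. With $z=|\bar\phi-h(g)|$,
$$E\{\phi-h(g)\}^2\leqslant(z+s\sqrt2)^2\leqslant\frac{z^2}{\rho}+\frac{2s^2}{1-\rho}.$$
The Hellinger affinity of $Ef$ and $g$ is $\cos z$. Jensen's inequality therefore gives $D(Ef\|g)\geqslant-2\log\cos z\geqslant z^2$, and (6) follows. □

### 3·3. *Exchanging the Gaussian observation for the data*

The next proposition is the main step. Exchanging one channel for another piece by piece is familiar from the comparison of channels initiated by Körner & Marton (1977). Differentiation with respect to an erasure probability is used in coding theory (Méasson et al., 2008), and Haussler & Opper (1997) relate mutual information to Hellinger distances. The truncation that gives the exact constant is modelled on the entropies of Kruzhkov (1970) for conservation laws.

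PROPOSITION 1. *Let $\pi$ be finitely supported. Given $\theta$, let the data $Z_1,\ldots,Z_N$ be independent with densities $f_{\theta,i}$. Let $h$, $\rho$ and $b$ be as in Lemma 2, or as in Lemma 3 for Bernoulli data, and let $a_\theta$ have components $a_{\theta,i}=h(f_{\theta,i})$. If $\rho>t$, then*
$$(\rho-t)B(\pi)\leqslant bB_\sigma(\pi).\tag{7}$$
*In the case of Lemma 2, with $\Delta_i=\max_{\theta,\theta'}\|a_{\theta,i}-a_{\theta',i}\|$ over the support of $\pi$, we also have*
$$(\rho-t)B(\pi)\leqslant(b-t)B_\sigma(\pi)+b\sum_i\Delta_i^3.\tag{8}$$

*Proof. Step 1: the interpolation.* Let $(X_u)$ be as in § 2·3, independent of the $Z_i$ given $\theta$. Let $S\subset\{1,\ldots,N\}$ contain each index with probability $s$, independently of everything else, and write $Z_S=(Z_i)_{i\in S}$. On $[0,1]\times[0,t]$ define
$$J(s,u)=E_S\,I(\theta;X_u,Z_S),\qquad m(s,u)=E_SE\operatorname{var}(a_\theta\mid X_u,Z_S),$$
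$$\tilde m(s,u)=\sum_iE_SE\operatorname{var}(a_{\theta,i}\mid X_u,Z_{S\setminus\{i\}}).$$
Put $m_0=m(0,t)=B_\sigma(\pi)$ and $m_1=m(1,0)=B(\pi)$. The function $m$ is continuous and nonincreasing in each argument, and
$$m(s,u)\leqslant\tilde m(s,u)\leqslant m(0,u).$$

The function $J$ is a polynomial in $s$. By (4), applied conditionally on $Z_S$, it is continuously differentiable, with $\partial_uJ=m$. Differentiating in $s$ and using the chain rule for information gives
$$e(s,u):=\partial_sJ(s,u)=\sum_iE_S\,I(\theta;Z_i\mid X_u,Z_{S\setminus\{i\}}).$$

Let $u\leqslant v$, and fix $i$ and $S$. Let $\mathscr G$ and $\mathscr G'$ be generated by $Z_{S\setminus\{i\}}$ together with the Gaussian path up to times $u$ and $v$ respectively. Apply (6) to $f=f_{\theta,i}$, conditionally on $\mathscr G'$, with $g=f^{\mathscr G}$. Since $h(f^{\mathscr G})$ is $\mathscr G$-measurable,
$$E\,D(f^{\mathscr G'}\|f^{\mathscr G})\geqslant\rho E\operatorname{var}(a_{\theta,i}\mid\mathscr G)-bE\operatorname{var}(a_{\theta,i}\mid\mathscr G').$$
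Using (5), averaging over $S$ and summing over $i$, we obtain
$$e(s,u)-e(s,v)\geqslant\rho\,m(s,u)-b\,\tilde m(s,v)\quad(u\leqslant v).\tag{9}$$

*Step 2: proof of* (7). Put $u(s)=(t-\rho s)_+$ and $s_0=t/\rho<1$. The function
$$\Phi(s)=J(s,t)-J\{s,u(s)\}$$
is nonnegative and vanishes at $s=0$. Apply (9) with $v=t$, noting that $\tilde m(s,t)\leqslant m_0$. For $s<s_0$,
$$\Phi'(s)=e(s,t)-e\{s,u(s)\}+\rho\,m\{s,u(s)\}\leqslant bm_0.$$
For $s>s_0$,
$$\Phi'(s)=e(s,t)-e(s,0)\leqslant bm_0-\rho m_1.$$
Integration gives $0\leqslant\Phi(1)\leqslant bm_0-(\rho-t)m_1$, which is (7).

*Step 3: the effect of leaving out one observation.* From now on let $h(f)=\sqrt f$ and $\tau=\sum_i\Delta_i^3$. We claim that
$$\tilde m\leqslant m+\tau.\tag{10}$$
Let $w$ be the posterior given $(X_u,Z_{S\setminus\{i\}})$, and let $w'$ be the posterior when $Z_i$ is added. Adding $Z_i$ lowers the expected variance of $a_{\theta,i}$ by
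$$E\Big\|\sum_\theta(w'_\theta-w_\theta)a_{\theta,i}\Big\|^2\leqslant\Delta_i^2\,E\,\mathrm{TV}(w,w'),$$
where $\mathrm{TV}\leqslant1$ is total variation distance. By Bayes's formula,
$$E\,\mathrm{TV}(w,w')=E\sum_\theta w_\theta\,\mathrm{TV}\Big(f_{\theta,i},\sum_{\theta'}w_{\theta'}f_{\theta',i}\Big).$$
This is at most $\Delta_i$, by convexity and the bound $\mathrm{TV}(f,f')\leqslant\|\sqrt f-\sqrt{f'}\|$. Summing over $i$ proves (10).

*Step 4: proof of* (8). Since $b\geqslant\rho$, we may assume that $m_1>m_0$. Let $s_1$ be the largest $s$ with $m\{s,u(s)\}\leqslant m_0$. This condition holds at $s=0$ and fails at $s=1$. Hence $s_1<1$ and, by continuity, $m\{s_1,u(s_1)\}=m_0$. Define
$$A(s)=\max_{0\leqslant v\leqslant t}\{J(s,v)-m_0v\},\qquad\Psi(s)=A(s)-J\{s,u(s)\}+m_0u(s).$$
Both functions are Lipschitz, and $\Psi\geqslant0$. The function being maximised is concave in $v$, with derivative $m(s,v)-m_0$. Thus $u(s_1)$ is a maximiser at $s_1$, and $\Psi(s_1)=0$.

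Let $s\in(s_1,1)$ be a point at which $A$ is differentiable, and let $v$ be a maximiser there. The function $A(\cdot)-J(\cdot,v)+m_0v$ is nonnegative and vanishes at $s$, so $A'(s)=e(s,v)$.

We also have $m(s,v)\leqslant m_0$. For $v<t$ this is the first-order condition, and for $v=t$ it follows from monotonicity in $s$. Since $m\{s,u(s)\}>m_0$, we conclude that $v>u(s)$. Inequalities (9) and (10) now give, for almost every $s\in(s_1,1)$,
$$\Psi'(s)\leqslant\begin{cases}b(m_0+\tau)-\rho m_0,&s<s_0,\\ b(m_0+\tau)-\rho m_1,&s>s_0.\end{cases}$$

Suppose that $s_1\leqslant s_0$. The first bound is nonnegative, so integration gives
$$0\leqslant\Psi(1)\leqslant b(m_0+\tau)-tm_0-(\rho-t)m_1,$$
which is (8). If $s_1>s_0$, integration gives $\rho m_1\leqslant b(m_0+\tau)$, and (8) follows because $tm_1>tm_0$. □

### 3·4. *Proof of the upper bounds*

By Lemma 1 it suffices to compare Bayes risks for a finitely supported prior. In Lemma 2 take $\rho=1-x_\sigma$. Since $t=\kappa(x_\sigma)$,
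$$\rho-t=-x_\sigma\log x_\sigma>0,\qquad b=1-x_\sigma-\log x_\sigma,\qquad b-t=-(1+x_\sigma)\log x_\sigma.$$
Thus $b/(\rho-t)=C'_\sigma$ and $(b-t)/(\rho-t)=C_\sigma$. Theorem 2(ii) follows at once from (7).

For Theorem 2(i), which contains the upper bound in Theorem 1, replace each observation by $p$ pseudo-observations and apply (8). By sufficiency, the posterior is the same as for the original data. By (1), as $p\to\infty$ the distances between the targets of Proposition 1 converge to those between the targets of the theorem. The two Bayes risks therefore converge to the required ones, by § 2·2. Finally, (1) gives $\Delta_i=O(p^{-1/2})$ for each of the $O(p)$ pseudo-observations, so the last term of (8) tends to zero.

For Theorem 2(iii), replace the $l$th observation by $r_l$ Bernoulli trials, for which it is sufficient. With $h$ as in Lemma 3, the targets of Proposition 1 have exactly the required distances. Taking $\rho=\sqrt t$ in (7) gives the constant $2/(1-\sqrt t)^2=C''_\sigma$. □

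### 3·5. *Proof of the lower bounds*

We construct a flat background containing one dim block. The intensity of that block is concentrated on a small random fraction of its cells. On average over cells the root intensity is then nearly zero, so the Gaussian model sees an almost empty block, whereas the counts see only a reduced total.

*The prior.* Fix $x,\varepsilon\in(0,1]$ and $\Lambda>0$, and take $M$ blocks of $L$ cells each. Choose a block $j$ uniformly at random. Every cell outside block $j$ has mean $\Lambda/L$. The cells in block $j$ have means $x\Lambda\omega_l/(\varepsilon L)$, where the $\omega_l$ are independent Bernoulli variables with success probability $\varepsilon$.

Write $a=\sqrt\lambda$, and let $e_k$ be the unit vector that is constant and positive on block $k$ and zero elsewhere. With $d=\sqrt\Lambda\{1-\sqrt{x\varepsilon}\}$,
$$\bar a_j:=E(a\mid j)=\sqrt\Lambda\sum_ke_k-de_j,\qquad E\|a-\bar a_j\|^2=x\Lambda(1-\varepsilon).\tag{11}$$

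*The Poisson risk.* Let $L\to\infty$ with the other parameters fixed. The count $Y_l$ in a cell of block $j$ is zero with probability tending to one, so
$$E\|E(a\mid Y,j)-\bar a_j\|^2=(x\Lambda/\varepsilon)\operatorname{var}\{E(\omega_l\mid Y_l)\}\to0.$$
By Jensen's inequality, $E(a\mid Y)-E(\bar a_j\mid Y)\to0$ in mean square. Since $B(\pi)=E\|a\|^2-E\|E(a\mid Y)\|^2$, it follows that
$$B(\pi)=x\Lambda(1-\varepsilon)+E\operatorname{var}(\bar a_j\mid Y)+o(1).$$

Given $j$, the counts are independent, and each count in block $j$ is within $O(L^{-2})$ of $\mathrm{Po}(x\Lambda/L)$ in total variation. Up to an error $O(L^{-1})$, the experiment for $j$ is therefore equivalent to observing independent block totals $N_j\sim\mathrm{Po}(x\Lambda)$ and $N_k\sim\mathrm{Po}(\Lambda)$ for $k\neq j$. In that experiment the posterior is $w_k\propto x^{N_k}$, and $E\sum_kw_k^2=Ew_j$. Hence
$$\lim_{L\to\infty}B(\pi)=x\Lambda(1-\varepsilon)+d^2(1-Ew_j).\tag{12}$$

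Now suppose that $x<1$ and
$$\kappa(x)<t\{1-\sqrt{x\varepsilon}\}^2.\tag{13}$$
Choose $0<x'<x$, $0<y<1-\sqrt{x\varepsilon}$ and $c$ such that $\kappa(x')<c<ty^2$. Put $M=\lceil e^{c\Lambda}\rceil$ and let $\Lambda\to\infty$.

With probability tending to one, $N_j\geqslant x'\Lambda$. For $k\neq j$, Stirling's formula gives
$$\operatorname{pr}(N_k\leqslant x'\Lambda)\geqslant\exp\{-\Lambda\kappa(x')+o(\Lambda)\}.$$
The number of $k$ with $N_k\leqslant N_j$ therefore tends to infinity in probability. As $w_j$ is at most the reciprocal of this number, $Ew_j\to0$.

*The Gaussian risk.* Let $\hat\jmath$ minimise $T_k=\langle X,e_k\rangle$. The noise in each $T_k$ has variance $1/(2t)$. For $k\neq j$ its mean is $\sqrt\Lambda$, so
$$\operatorname{pr}\Big\{\min_{k\neq j}T_k\leqslant(1-y)\sqrt\Lambda\Big\}\leqslant Me^{-ty^2\Lambda}\to0.$$
As $L\to\infty$, $\langle a,e_j\rangle$ converges in probability to $\sqrt{x\varepsilon\Lambda}$, and $\sqrt{x\varepsilon}<1-y$. Thus $\operatorname{pr}(\hat\jmath\neq j)\to0$ when first $L$ and then $\Lambda$ tend to infinity. Using the estimator $\bar a_{\hat\jmath}$ and (11), in the same iterated limit,
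$$B_\sigma(\pi)\leqslant\Big[\{x\Lambda(1-\varepsilon)\}^{1/2}+\{2d^2\operatorname{pr}(\hat\jmath\neq j)\}^{1/2}\Big]^2=x\Lambda(1-\varepsilon)+o(\Lambda).$$

*Conclusion for Theorem 1.* If $C$ is a transfer constant for all $n$, then Lemma 1 and (12) give
$$x(1-\varepsilon)+\{1-\sqrt{x\varepsilon}\}^2\leqslant Cx(1-\varepsilon)\tag{14}$$
whenever $x<1$ and (13) holds. Letting $\varepsilon\to0$ shows that $C\geqslant1+1/x$ for every $x\in(0,1)$ with $\kappa(x)<t$. If $\sigma^2>2$, let $x\downarrow x_\sigma$. If $\sigma^2\leqslant2$, every $x\in(0,1)$ qualifies, and we let $x\downarrow0$. This completes the proof of Theorem 1.

*Conclusion for Theorem 2.* Class (i) contains the Poisson model. For the other two classes, fix a finitely supported prior on $[0,\infty)^n$ and let $k\to\infty$ in the following constructions.

For (iii), replace the $l$th count by $k$ independent $\mathrm{Bi}\{r,\lambda_l/(rk)\}$ observations. For (ii), take $k$ independent draws from the distribution on $\{0,\ldots,n\}$ that gives mass $\lambda_l/k$ to each $l\geqslant1$.

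In both cases the sufficient vector of counts converges in total variation to the Poisson vector, and the squared distances between targets converge to $\sum_l(\sqrt{\lambda_l}-\sqrt{\lambda'_l})^2$. By § 2·2 and Lemma 1, a constant valid for either class is valid for the Poisson model. □

*Remark 1.* The failure at Anscombe's level $\sigma=1$ is not confined to low counts. If $\sigma^2<2$, take $\varepsilon=1$ and $L=1$ above, so that no limit in $L$ is needed. Condition (13) holds for small $x$, and (14) is false for every $C$. Yet all the means are at least $x\Lambda$, which tends to infinity.

## 4. APPLICATIONS AND COMPARISONS

### 4·1. *Wavelet shrinkage for Poisson and binomial data*

Donoho & Johnstone (1994, Theorem 1) show that, for $n\geqslant2$ independent $N(d_k,v)$ observations, soft thresholding at $(2v\log n)^{1/2}$ has risk at most $(2\log n+1)\{v+\sum_k\min(d_k^2,v)\}$. Take $\sigma^2=8$, so that the noise in (2) has variance 2.

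COROLLARY 1. *Let $n\geqslant2$ and let $\mathscr W$ be any orthogonal $n\times n$ matrix. In the Poisson model there is an estimator such that, for all $\lambda\in[0,\infty)^n$ and with $d=\mathscr W\sqrt\lambda$,*
$$E\|\hat a-\sqrt\lambda\|^2\leqslant3{\cdot}62\,(2\log n+1)\Big\{2+\sum_k\min(d_k^2,2)\Big\}.$$
*The same holds for binomial data, including binary data, with the target of Theorem* 2(iii) *in place of $\sqrt\lambda$ and with* 8 *in place of* 3·62.

Any other Gaussian procedure may replace soft thresholding, for example a modulation estimator or a trained image denoiser. No analytic bound on its risk is needed, since (3) refers to its actual risk at each signal.

### 4·2. *Model selection*

Let $S_k$ be finitely many finite-dimensional subspaces of $\mathscr H$, with positive weights $w_k$ summing to one. For Gaussian noise of variance $v$, Leung & Barron (2006) give an estimator with risk at most
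$$\min_k\{\operatorname{dist}^2(a,S_k)+v\dim S_k+4v\log(1/w_k)\}.$$

COROLLARY 2. *Let $\sigma^2>2$. In each model of Theorems 1 and 2, with $C$ the transfer constant given there, some estimator satisfies, for all $\theta$,*
$$E_\theta\|\hat a-a_\theta\|^2\leqslant C\min_k\Big\{\operatorname{dist}^2(a_\theta,S_k)+\tfrac14\sigma^2\dim S_k+\sigma^2\log(1/w_k)\Big\}.$$

The form of this bound is due to Birgé (2006, 2007). Here the leading constant can be made arbitrarily close to 2 by increasing $\sigma$.

For Poisson data, no leading constant below 2 is possible with a remainder that depends only on the dimensions and weights. To see this, take $x=1$ in § 3·5, and let $S_k$ be spanned by $\bar a_k$, with equal weights. By (11) the mean approximation error is at most $\Lambda(1-\varepsilon)$. By (12) the Bayes risk tends to
$$\Lambda(1-\varepsilon)+\Lambda(1-\sqrt\varepsilon)^2(1-1/M).$$
Now let $\Lambda\to\infty$, then $M\to\infty$ and $\varepsilon\to0$.

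### 4·3. *Density estimation*

Restricting Theorem 2(ii) to identically distributed observations gives a comparison with the white noise model of Nussbaum (1996).

COROLLARY 3. *Let $\sigma^2>2$, and let $\delta$ be any estimator of $\sqrt f$ from the observation $2\sqrt f+\sigma n^{-1/2}\xi$, where $\xi$ is white noise on $L^2(\nu)$. There is an estimator $\hat g$ based on $n$ independent draws from $f$ such that*
$$E_f\|\hat g-\sqrt f\|^2\leqslant C'_\sigma\,E_f\|\delta-\sqrt f\|^2$$
*for every density $f$ with respect to $\nu$.*

Normalising the positive part of $\hat g$ gives the root of a density and at most doubles the loss. Indeed $2(1-\cos\phi)\leqslant2\sin^2\phi$ for an angle $0\leqslant\phi\leqslant\pi/2$, and if the positive part vanishes any density will do. Unlike asymptotic equivalence, the corollary holds for every $n$, without smoothness or a lower bound on $f$. In exchange, it concerns one loss, involves a constant factor and runs in one direction.

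### 4·4. *Limits of the comparison*

*Remark 2.* The direction cannot be reversed at any level $\sigma$. Let one cell, chosen uniformly from $n$, have mean $\Lambda$, and let the others have mean zero. Then $B(\pi)\leqslant\Lambda e^{-\Lambda}$. In the Gaussian model the number of cells with a larger observation than the true cell tends to infinity with $n$, so $B_\sigma(\pi)\to\Lambda$. Counts can thus be far more informative than their Gaussian model.

*Remark 3.* For the gamma, negative binomial and generalised hyperbolic secant families, the root map cannot be replaced by the scalar variance-stabilising map $\frac12\int V(\mu)^{-1/2}d\mu$ on the whole mean domain, whatever $\sigma$ and $C$.

To see this, put equal prior mass on two parameters whose targets are at distance $d$, and whose densities $f$ and $f'$ have Hellinger affinity $\alpha$. The Bayes risk is $\frac12d^2\int ff'/(f+f')$, which lies between $d^2\alpha^2/4$ and $d^2\alpha/4$. Fix one mean $\mu_0$ and let the other, $\mu$, tend to infinity. Since the variance function $V$ grows quadratically, $d$ is of exact order $\log\mu$, and
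$$-2\log\alpha\leqslant D(P_{\mu_0}\|P_\mu)=\int_{\mu_0}^{\mu}\frac{y-\mu_0}{V(y)}\,dy=O(d).$$
The Gaussian affinity is $\exp\{-d^2/(2\sigma^2)\}$, so $B(\pi)/B_\sigma(\pi)\to\infty$. Among the six quadratic variance families, the scalar variance-stabilised model therefore admits a transfer constant at some level exactly for the Gaussian, Poisson and binomial.

*Remark 4.* For a given prior, integrating (3) shows that the ordinary posterior mean attains the Bayes risk bound. The estimator that satisfies (3) at every parameter comes from Lemma 1. We do not claim that it can be obtained by applying $\delta$ to transformed counts, or that it can be computed efficiently. We have also not determined whether the best constants in Theorem 2(ii) and (iii) equal $C_\sigma$.
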